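# Optimality of Local Minima for Shallow ReLU Networks with Convex Single-Index Targets and Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that is too narrow to fit its target has positive loss at every local minimum. Beyond one input dimension, little is known about how these minima compare with the best approximation of the same width. We answer this question for shallow ReLU networks with biases and an affine skip connection, the Gaussian population loss, and targets $g(u\cdot x)$ with $g''>0$ and $|g'''|\le\Lambda g''$.

Every local minimum with $n$ positive outer weights is a spline in $u\cdot x$ with exactly $n$ breakpoints. As $n\to\infty$, the breakpoints equidistribute and the error attains the optimal rate $n^{-2}$ with the optimal constant, uniformly in the dimension $d$. If $g''$ is also log-concave, then for any fixed outer weights every local minimum is global, at every width and in every dimension.

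For unit outer weights, we add a barrier against dead neurons that is inactive at the solution. Perturbed gradient descent then reaches such a spline, to any fixed accuracy and with high probability, in $O(\log^4 d)$ steps from any start with bounded objective. The constant is not explicit and depends on the link, the width and the accuracy.

## 1 Introduction

We study how well a network of prescribed width approximates a target that it cannot represent, when its weights are only locally optimal. The networks are

$$f_\theta(x)=c_0+c\cdot x+\sum_{r=1}^m a_r\,\sigma(w_r\cdot x-b_r),\qquad x\in\mathbb R^d,\tag{1}$$

with ReLU activation $\sigma$. For an unknown unit vector $u$ and a link function $g$, the loss is

$$\ell(\theta)=\tfrac12\|f_\theta-f\|^2,\qquad f(x)=g(u\cdot x),\tag{2}$$

in $L_2$ of the standard Gaussian measure.

**Landscape Analysis** Most theorems that exclude bad minima or valleys concern networks that can fit the data exactly, see Nguyen & Hein (2017); Venturi et al. (2019). Even realizable targets can have spurious minima, by Safran & Shamir (2018).

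For under-parametrized networks, Welper (2024) proposed to compare critical points with the rates of nonlinear approximation. For $d=1$, he proved that they equidistribute their breakpoints and attain the free-knot rate wherever the target is convex or concave. That result assumes sufficient local resolution and counts only the neurons that survive a cleanup of inactive and repeated ones. In higher dimensions, the neurons must in addition find the right directions.

(Q1) Do local minima in high dimensions approximate as well as the best network of the same width?

**Feature Learning** Single-index targets are a standard test for learning beyond linearization. Bietti et al. (2022) treat neurons with a shared direction and frozen random biases. Damian et al. (2022); Mousavi-Hosseini et al. (2023); Lee et al. (2024) learn the directions first and then fit the outer layer with random biases. In these works the link is approximated by a linear method. Global convergence with untied inner weights is known for special realizable targets, such as one ReLU in Xu & Du (2023).

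(Q2) Can a gradient method that trains all directions and biases together find the best approximation of a given width?

**New Contributions** Throughout, the link satisfies

$$g\in C^3(\mathbb R),\qquad g''>0,\qquad |g'''|\le\Lambda g''\tag{3}$$

for some $\Lambda\ge0$. Let $n$ be the number of positive outer weights and $\gamma$ the Gaussian density.

1. Every local minimum is a spline in $u\cdot x$ with exactly $n$ breakpoints. No regularization, resolution condition or cleanup is needed.

2. If $g''$ is log-concave, every local minimum for fixed outer weights is global. Examples are $t^2$, $e^t$, softplus and $\log\cosh t$.

3. For all links with (3), uniformly in $d$ and over all local minima,
$$\lim_{n\to\infty}n^2\|f_\theta-f\|=\frac1{\sqrt{720}}\,\big\|g''\sqrt\gamma\big\|_{L_{2/5}(\mathbb R)}.\tag{4}$$
The best networks of width $n$ have the same limit.

4. For $a_r=1$ and with a barrier against dead neurons, perturbed gradient descent approximates such a spline in $O(\log^4d)$ steps, for fixed link, width and accuracy.

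**Closest Work** Zimmermann et al. (2026) study bias-free networks with a linear skip connection. They show that local minima with non-negative outer weights lie in the span of the teacher. They also show that these minima have zero loss if the teacher has positive outer weights, is planar, and is no wider than the student. Our targets have infinite width, so the minimal loss is positive and optimality requires a uniqueness theorem. We also allow biases and both signs.

Tsikouras et al. (2025) show that second-order critical points of smooth networks lie in the index subspace under any positive weight decay. We use their identity between weight and bias derivatives, in the form of a heat equation. Welper (2026) obtains the rate $m^{-1/2}$ in high dimensions for networks sampled from locally optimal weight densities.

Several tools are classical. Barrow et al. (1978) proved uniqueness of best free-knot linear splines for log-concave $g''$ and Lebesgue measure on an interval. Kieffer (1983) has the analogue for quantizers. Asymptotics like (4) for optimal meshes go back to Burchard & Hale (1975). Splitting of repeated neurons appears in Fukumizu & Amari (2000); Safran et al. (2021). Together with the sign of the residual potential, it also appears in Zimmermann et al. (2026).

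**Notations** Norms and inner products are Gaussian, and a subscript $I$ restricts them to an interval. We identify functions of $t=u\cdot x$ with functions on $\mathbb R$. We write $Q$ for the orthogonal projection onto the complement of the affine functions, and $H_j$ for the orthonormal Hermite polynomials. A point is *stable* if the gradient vanishes and the Hessian is positive semidefinite.

## 2 Approximation by Piecewise Linear Ridge Functions

For a possibly unbounded interval $I$, let $\Pi_Ig$ be the best affine approximation of $g$ on $I$, and set $\kappa_I:=\Pi_Ig-g$. Breakpoints $\beta_1<\dots<\beta_n$ divide $\mathbb R$ into $n+1$ intervals. Define

$$E_n^2:=\inf_{\beta_1<\dots<\beta_n}\ \sum_I\|\kappa_I\|_I^2.\tag{5}$$

If the pieces $\Pi_Ig$ join continuously, we call the resulting function a *critical spline*. Continuity of these pieces is the first-order condition for free-knot approximation that underlies Welper (2024).

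**Lemma 2.1.** *The infimum (5) is attained by a critical spline. Every critical spline has a positive jump of slope at each breakpoint. In every dimension, a network (1) with at most $n$ positive outer weights satisfies $\|f_\theta-f\|\ge E_n$.*

Thus $E_n$ is the best error of width $n$, independent of $d$. Linear methods cannot match it, by the following standard bound in the spirit of Ghorbani et al. (2021).

**Lemma 2.2.** *Let $k\ge1$ and let $V$ be a linear space of dimension at most $d^k/(4(2k-1)!!)$. For some $u$, the target $g(u\cdot x)$ has distance at least $|\langle g,H_k\rangle|/\sqrt2$ from $V$.*

Since $\langle g,H_2\rangle>0$, a linear method needs order $d^2$ degrees of freedom to get below a fixed error. A network of fixed width has $O(d)$ parameters.

## 3 Main Result

**Setup** We fix arbitrary outer weights $a\in\mathbb R^m$ and minimize (2) over $\theta=(c_0,c,w_r,b_r)$, without constraints. By homogeneity, the size of each neuron is still trained. A local minimum with trained outer weights is also a local minimum after freezing them, so the description below covers that case too.

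**Local Minima**

**Theorem 3.1.** *Assume (3), let $d,m\ge1$, and set $n:=\#\{r:a_r>0\}$. Every local minimum of $\ell$ satisfies $f_\theta(x)=s(u\cdot x)$, where $s$ is a critical spline with exactly $n$ breakpoints.*

*If $g''$ is log-concave, there is only one such spline. In this case $\|f_\theta-f\|=E_n$, and every local minimum is global.*

**Equidistribution and Approximation** Define

$$\rho:=\big((g'')^2\gamma\big)^{1/5},\qquad A:=\int_{\mathbb R}\rho\,dt,$$

and let $h(t)$ be the length of the interval of $s$ that contains $t$.

**Theorem 3.2.** *Assume (3). As $n\to\infty$, uniformly over all critical splines $s$ with $n$ breakpoints,*

$$n\,h(t)\to\frac A{\rho(t)}\ \text{ locally uniformly},\qquad n^4\|s-g\|^2\to\frac{A^5}{720}.$$

*Consequently, the local minima in Theorem 3.1 satisfy (4) and $\|f_\theta-f\|=(1+o(1))E_n$, uniformly in $d$, $m$ and $a$.*

**Training** Now let all $a_r=1$. Dead neurons produce degenerate saddles, see Section 5.2. To remove them, let $P(v)=(v-1)_+^3/(2-v)$ for $v<2$ and $P(v)=\infty$ otherwise, and define

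$$\ell_{B,\varepsilon}(\theta):=\ell(\theta)+\sum_{r=1}^m\left[P\Big(\frac\varepsilon{|w_r|}\Big)+P\Big(\frac{|b_r|}{B|w_r|}\Big)\right].\tag{6}$$

The barrier vanishes if $|w_r|\ge\varepsilon$ and $|b_r|\le B|w_r|$ for all $r$. It contains no information about $u$.

**Theorem 3.3.** *Assume (3) and $a_r=1$. Let $B\ge B_0(g,m)$ and $0<\varepsilon\le\varepsilon_0(g,m,B)$. In every dimension, the barrier vanishes near every stable point of (6), and this point realizes a critical spline in $u\cdot x$ with exactly $m$ breakpoints.*

Perturbed gradient descent is Algorithm 2 of Jin et al. (2017). It takes ordinary gradient steps and occasionally adds a small random vector when the gradient is small.

**Theorem 3.4.** *In the setting of Theorem 3.3, let $L,\eta>0$ and $0<\delta<1$. There is a constant $C=C(g,m,B,\varepsilon,L,\eta)$ with the following property. Run perturbed gradient descent on (6), with suitable parameters independent of $u$, from any $\theta_0$ with $\ell_{B,\varepsilon}(\theta_0)\le L$. With probability at least $1-\delta$, it stops within*

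$$C\log^4(2d/\delta)$$

*steps and returns a network within $L_2$ distance $\eta$ of a critical spline in $u\cdot x$ with $m$ breakpoints.*

*The error is then at most $C_gm^{-2}+\eta$, with $C_g$ depending only on $g$. If $g''$ is log-concave, it is at most $E_m+\eta$.*

**Discussion** *Initialization:* If $\varepsilon\le1$, unit vectors $w_r$ with $b_r=c_0=0$ and $c=0$ allow $L=\frac12(m+\|g\|)^2$. No initial correlation with $u$ is required.

*Other Gaussians:* An affine change of the input extends Theorems 3.1 and 3.2 to every non-degenerate Gaussian, with the link rescaled accordingly.

*Limitations:* All results concern the population loss and use the skip connection. The constants in Theorems 3.3 and 3.4 come from compactness arguments. They are independent of $d$, but we prove no bound on their growth in $m$.

## 4 Proof Idea

1. *Irrelevant Directions:* Rescaling and shifting an input coordinate orthogonal to $u$ is a change of the inner weights. In these two parameters the loss solves the heat equation. The maximum principle then forces local minima to be functions of $u\cdot x$.

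2. *No Wasted Neurons:* The residual of a critical spline has non-positive correlation with every convex function. This gives descent directions for dead, cancelling and repeated positive neurons.

3. *Comparison:* We slide one critical spline along another until two breakpoints touch. A shift tilts the Gaussian weight, which changes the errors on the two sides of a breakpoint in opposite directions. This proves uniqueness for log-concave $g''$. For other links it confines the breakpoints, and a balance law gives equidistribution.

4. *Distant Neurons:* The barrier destroys the heat equation, so we must show independently that it is inactive. We prove that the largest neuron far out in the Gaussian tail is always pulled inward.

## 5 Unfavourable Critical Points

### 5.1 Spurious Minima without Log-Concavity

Assumption (3) alone does not give exact optimality. Let $d=m=a_1=1$ and

$$g(t)=\sigma(t-T)+2\sigma(-t-T),\qquad v:=\|\sigma(\cdot-T)\|^2.$$

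Let $D(\beta)$ be the sum in (5) for one breakpoint $\beta\in[-\infty,\infty]$. Fitting one kink exactly gives $D(-T)\le v$ and $D(T)\le4v$.

As $T\to\infty$, the affine projections of both kinks on $\mathbb R$ and on the half-lines at $0$ have norm $o(\sqrt v)$. Hence $D(0)$ and $D(\infty)$ equal $(5+o(1))v$, and $D\ge(4+o(1))v$ on $[0,\infty]$. For large $T$, the function $D$ therefore has a non-global local minimum in $(0,\infty)$.

Such a minimum persists if we replace $\sigma$ in $g$ by $k^{-1}\log(1+e^{kt})$ with large $k$. The new link satisfies (3). As in the proof of Lemma 2.1, the minimum gives a critical spline. Every network with breakpoint $\beta$ has loss at least $D(\beta)/2$, so this spline is a spurious local minimum of $\ell$.

### 5.2 Signs and Dead Neurons

Suppose that $n<m$ outer weights are positive and the others are negative. By Lemma 2.1, a network with error $E_n$ remains a local minimum when the outer weights are trained. For log-concave $g''$, Theorem 3.1 shows that the signs are the only source of spurious minima.

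Near $w_r=0$ with $b_r>0$, a neuron has norm $O(e^{-c/|w_r|^2})$. Theorem 3.1 excludes such positive neurons at local minima, but no derivative of the loss detects this. This is the reason for the barrier in (6).

# A Proof of the Main Results

We write $\varphi:=\log g''$, so that $|\varphi'|\le\Lambda$. The link and its first three derivatives grow at most exponentially. All test functions below are assumed to have at most this growth.

The residual is $\kappa:=f_\theta-f$. For a neuron with $w_r\neq0$, we use the coordinates

$$\mu_r=|w_r|,\qquad \omega_r=(\nu_r,\beta_r)=(w_r,b_r)/|w_r|\in S^{d-1}\times\mathbb R.$$

For $\omega=(\nu,\beta)$, set $\sigma_\omega:=\sigma(\nu\cdot x-\beta)$. We abbreviate $\sigma_r:=\sigma_{\omega_r}$ and $1_r:=1_{\{\nu_r\cdot x>\beta_r\}}$.

Since $\sigma(-t)=\sigma(t)-t$, we may *flip* the sign of $(w_r,b_r)$ and compensate in the skip connection. This is an invertible linear change of $\theta$ that preserves the loss and the barrier.

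## A.1 Critical Splines

On $I=(\alpha,\beta)$, consider the affine projection with the shifted weight $\gamma_\eta:=\gamma(\cdot+\eta)$. At finite endpoints, define

$$e^-(g,I,\eta):=-\kappa_I(\alpha),\qquad e^+(g,I,\eta):=-\kappa_I(\beta).$$

Breakpoints define a critical spline exactly if $e^+(g,I,0)=e^-(g,I',0)$ for all consecutive intervals $I,I'$.

**Lemma A.1.** *Let $g$ be strictly convex.*

1. *The residual $\kappa_I$ has exactly two zeros in $I$. It is positive between them and negative outside. In particular, $e^\pm>0$.*
2. *If $\psi$ is convex on $I$, then $\langle\kappa_I,\psi\rangle_I\le0$, with equality only if $\psi$ is affine on $I$.*
3. *If $g_1-g_2$ is convex on $I$, then $e^\pm(g_1,I,\eta)\ge e^\pm(g_2,I,\eta)$.*
4. *Extending $I$ to the left increases $e^+$. Extending it to the right increases $e^-$.*
5. *As $\eta$ increases, $e^+$ strictly increases and $e^-$ strictly decreases.*

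*Proof.*

1. A nonzero function orthogonal to the affine functions changes sign at least twice. The claim follows because $\kappa_I$ is strictly concave.

2. Subtract from $\psi$ its affine interpolant at the two zeros. The product of the difference with $\kappa_I$ is non-positive.

3. The functionals $e^\pm$ are linear in the link. Apply part 1 to $g_1-g_2+\epsilon t^2$ and let $\epsilon\to0$.

4. Let $M$, $\bar t$ and $V$ be the mass, mean and variance of the weight on a bounded $I$. Differentiating the normal equations gives
$$\partial_\alpha\kappa_I(\beta)=\frac{\kappa_I(\alpha)\gamma_\eta(\alpha)}M\Big(1-\frac{(\bar t-\alpha)(\beta-\bar t)}V\Big).$$
The bracket is negative, since $(\bar t-\alpha)(\beta-\bar t)-V$ is the mean of $(t-\alpha)(\beta-t)>0$. Hence $\partial_\alpha e^+<0$. The claim for $e^-$ is symmetric, and unbounded intervals follow by limits.

5. Up to a constant factor, the weight is $e^{-\eta t}\gamma$. Thus the affine function $\partial_\eta\kappa_I$ satisfies $\langle\partial_\eta\kappa_I,\lambda\rangle_I=\langle\kappa_I,t\lambda\rangle_I$ for affine $\lambda$. The right side is zero for $\lambda=1$ and negative for $\lambda=t$, by part 2. Therefore $\partial_\eta\kappa_I$ is a negative multiple of $t-\bar t$. ∎

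*Proof of Lemma 2.1.* The sum in (5) is continuous on the compact set $-\infty\le\beta_1\le\dots\le\beta_n\le\infty$. Splitting an interval strictly decreases it, by Lemma A.1.2 applied to a ReLU. A minimizer therefore has distinct finite breakpoints.

Its derivative in $\beta_r$ is $\gamma(\beta_r)((e^+)^2-(e^-)^2)$, with $e^\pm$ taken from the two adjacent intervals. Both are positive, so they agree and the spline is critical.

By Rolle's theorem, the slope of $\Pi_Ig$ equals $g'$ at an interior point of $I$. The slopes of any critical spline thus increase strictly.

Finally, restrict a network with at most $n$ positive outer weights to a line parallel to $u$. The restriction $\psi$ is concave on each interval of some partition with $n$ breakpoints. By Lemma A.1.2,

$$\|\psi-g\|_I^2=\|\kappa_I\|_I^2+2\langle\kappa_I,\psi\rangle_I+\|\psi-\Pi_Ig\|_I^2\ge\|\kappa_I\|_I^2.$$

Sum over the intervals and average over the lines. ∎

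**Lemma A.2.** *Let $g$ and $\tilde g$ satisfy (3), with $\tilde\varphi'(t+\eta)\le\varphi'(t)$ for all $t$ and all $\eta>0$. If $\beta_r$ and $\tilde\beta_r$, $1\le r\le n$, are breakpoints of critical splines for $g$ and $\tilde g$, then $\tilde\beta_r\le\beta_r$ for all $r$.*

*Proof.* Suppose that $\eta:=\max_r(\tilde\beta_r-\beta_r)>0$, attained at $r$. The points $\tilde\beta_j-\eta$ are critical for the link $\hat g:=\tilde g(\cdot+\eta)$ and the weight $\gamma_\eta$.

Let $I,I'$ be the intervals to the left and right of $\beta_r$ for $g$, and $\hat I,\hat I'$ those for $\hat g$. By the choice of $\eta$, we have $\hat I\supset I$ and $\hat I'\subset I'$.

The ratio $\hat g''/g''$ is non-increasing. If $k$ is its value at $\beta_r$, then $\hat g-kg$ is convex on $I$ and concave on $I'$. Parts 4, 5 and 3 of Lemma A.1 give

$$\begin{aligned}
e^+(\hat g,\hat I,\eta)&\ge e^+(\hat g,I,\eta)>e^+(\hat g,I,0)\ge k\,e^+(g,I,0),\\
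e^-(\hat g,\hat I',\eta)&\le e^-(\hat g,I',\eta)<e^-(\hat g,I',0)\le k\,e^-(g,I',0).
\end{aligned}$$

By criticality, the two left sides agree and so do the two right sides. This is a contradiction. ∎

For a critical spline $s$ with residual $\kappa=s-g$, define the potential $R(\omega):=\langle\kappa,\sigma_\omega\rangle$.

**Lemma A.3.** *We have $R\le0$. Equality is possible only in two cases.*

1. *$\omega=\pm(u,\beta_r)$ for a breakpoint $\beta_r$. Then $\partial_\beta^2R(\omega)<0$.*
2. *$\nu\perp u$. Then the second derivative of $R$ along the rotation of $\nu$ towards $u$ is negative.*

*Proof.* The conditional mean $\psi(t)=\mathbb E[\sigma_\omega\mid u\cdot x=t]$ is convex, and strictly convex if $0<|\nu\cdot u|<1$. Since $R(\omega)=\langle\kappa,\psi\rangle$, Lemma A.1.2 gives the sign and the two cases. The second derivatives are $\kappa(\beta_r)\gamma(\beta_r)$ and $\gamma(\beta)\langle\kappa,t^2\rangle$, respectively. Both are negative by Lemma A.1. ∎

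## A.2 Local Minima

Fix a unit vector $e\perp u$ and write $x=(z,\xi)$ with $\xi=e\cdot x$. The function $f_\theta(z,\sqrt v\,\xi+\eta)$ is a network with the same outer weights. Denote its parameters by $\theta(v,\eta)$ and its loss by $U(v,\eta)$. Then

$$U(v,\eta)=\mathbb E\,\phi(\sqrt v\,\xi+\eta),\qquad \phi(\eta):=\tfrac12\mathbb E_z\,\kappa(z,\eta)^2,\qquad 2\,\partial_vU=\partial_\eta^2U.\tag{7}$$

**Lemma A.4.** *At a local minimum, $f_\theta$ depends only on $u\cdot x$.*

*Proof.* We use the following fact twice. If a continuous function has polynomial growth and its Gaussian convolution vanishes near $0$, then the function is zero. Indeed, the convolution is analytic, and Gaussian convolution is injective by the Fourier transform.

The function $U$ has a local minimum at $(1,0)$. By the strong maximum principle for the heat equation, $U(1,\cdot)$ is constant near $0$. Hence $\phi$ is constant, and $\theta(1,\eta)$ is a local minimum for all small $\eta$.

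Let $F_1$ be the sum of the neurons with $w_r\cdot e\ne0$, and $F_0$ the sum of the others. At $\theta(1,\eta)$, we can vary the skip connection and rescale all neurons of $F_1$. This gives

$$\mathbb E\big[(\kappa\psi)(z,\xi+\eta)\big]=0$$

for small $\eta$, whenever $\psi=F_1$ or $\psi$ is affine in $z$. Consequently, $\mathbb E_z[(\kappa\psi)(z,\eta)]=0$ for all $\eta$.

Let $Q$ and the norms now act in $z$. The last identities say that

$$\kappa(\cdot,\eta)=Q(F_0-f)+QF_1(\cdot,\eta),$$

and that this sum is orthogonal to its second term. Therefore

$$\|QF_1(\cdot,\eta)\|^2=\|Q(F_0-f)\|^2-2\phi$$

is independent of $\eta$. As $\eta\to\infty$, each neuron of $F_1$, or its flip, tends to zero in $L_2$. Thus $QF_1(\cdot,\eta)=0$ for all $\eta$, and $\kappa$ does not depend on $\xi$. This holds for every $e\perp u$. ∎

*Proof of Theorem 3.1.* We ignore neurons with $a_r=0$. By Lemma A.4, $f_\theta=s(u\cdot x)$ for a continuous piecewise linear $s$.

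Group the neurons with $w_r\neq0$ by their hyperplanes, and flip them so that each group has a common $\omega$. The total mass $\sum a_r\mu_r$ of a group is the jump of the normal derivative across its hyperplane. The groups of nonzero mass thus correspond to the kinks of $s$.

The first-order conditions make $\kappa$ orthogonal to $1$ and $t$, and to $\sigma(t-\beta)$ and $1_{\{t>\beta\}}$ for each kink $\beta$. These functions span the discontinuous piecewise affine functions. Hence $s$ is a critical spline. By Lemma 2.1, each of its breakpoints carries at least one positive neuron. We now exclude all other positive neurons.

*Dead neurons.* Let $a_r>0$ and $w_r=0$, with $b_r\ge0$ after a flip. Replacing $(0,b_r)$ by $(\epsilon u,b_r+\sqrt\epsilon)$ adds $a_r\epsilon\,\sigma(t-T)$ to the network, where $T\to\infty$ as $\epsilon\to0$. By Lemma A.1.1 and concavity, $\kappa(t)\le-kt$ for large $t$ and some $k>0$. For small $\epsilon$, the change strictly decreases $|\kappa|$ on $t>T$, a contradiction.

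*Groups of zero mass.* Moving the common $\omega$ of such a group does not change $f_\theta$, so small moves lead to further local minima. At each of them, rescaling one neuron gives $R(\omega)=0$. Then $R$ vanishes on an open set, contrary to Lemma A.3.

*Repeated neurons.* Suppose that two neurons of masses $M_1,M_2>0$ share a breakpoint $\beta$. Move them to $\beta+\epsilon/M_1$ and $\beta-\epsilon/M_2$. The network changes by $O(\epsilon)$ on an interval of length $O(\epsilon)$, and nowhere else. The loss therefore changes by

$$\frac{\epsilon^2}2\Big(\frac1{M_1}+\frac1{M_2}\Big)\partial_\beta^2R(u,\beta)+o(\epsilon^2)<0.\tag{8}$$

Thus $s$ has exactly $n$ breakpoints.

If $\varphi$ is concave, Lemma A.2 applies with $\tilde g=g$ to any two critical splines, in both orders. The critical spline is then unique, and Lemma 2.1 shows that it is optimal. ∎

## A.3 Equidistribution and Approximation

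For intervals in a compact set with length $h\to0$, rescaling and Taylor expansion give

$$e^\pm=(1+o(1))\frac{g''h^2}{12},\qquad \|\kappa_I\|_I^2=(1+o(1))\frac{\rho^5h^5}{720}.\tag{9}$$

The limits are uniform, and $g''$ and $\rho$ may be evaluated anywhere in $I$.

**Lemma A.5.** *Consider a sequence of critical splines. Suppose that each has an interval in a fixed compact set, and that the lengths of these intervals tend to zero. Then there are numbers $\bar h\to0$ such that*

$$h(t)=(1+o(1))\frac{\bar h}{\rho(t)}\ \text{ locally uniformly},\qquad \|s-g\|^2=(1+o(1))\frac{A\bar h^4}{720}.$$

*In particular, $[-T,T]$ contains $(1+o(1))\,\bar h^{-1}\int_{-T}^T\rho$ breakpoints.*

*Proof.* Set $p:=\gamma\kappa^2$. On an interval $I=(\alpha,\beta)$ of the spline, $\kappa'+g'$ is constant and $\kappa$ has mean zero. Hence

$$p(\beta)-p(\alpha)=-2\langle\kappa,g'\rangle_I-\langle t\kappa,\kappa\rangle_I.$$

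The functions $(\sup_I\varphi')g-g'$ and $g'-(\inf_I\varphi')g$ are convex on $I$, and $\langle\kappa,g\rangle_I=-\|\kappa\|_I^2$. Lemma A.1.2 thus gives the balance law

$$2\inf_I\varphi'-\beta\ \le\ \frac{p(\beta)-p(\alpha)}{\|\kappa\|_I^2}\ \le\ 2\sup_I\varphi'-\alpha.\tag{10}$$

Fix a large $T$. If $p$ is small at a breakpoint in $[-T,T]$, both adjacent intervals are short, by (9) and Lemma A.1.4. On such intervals, (9) gives $\|\kappa\|_I^2=(1+o(1))ph/5$. Since $(\log\rho)'=(2\varphi'-t)/5$, inequality (10) becomes

$$\log\frac p\rho(\beta)-\log\frac p\rho(\alpha)=o(h).$$

Start at the given short interval and proceed by induction in both directions. The accumulated change of $\log(p/\rho)$ is $o(1)$, so $p$ stays small and the induction covers $[-T,T]$. Define $\bar h$ by $p/\rho=\bar h^4/144$ at an endpoint of the starting interval. By (9), this proves the formula for $h(t)$. It also shows that the squared error on $[-T,T]$ is

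$$(1+o(1))\frac{\bar h^4}{720}\int_{-T}^T\rho.$$

For the tails, let $T\ge2\Lambda+1$ and let $\beta$ be the first breakpoint beyond $T$. Summing the upper bound in (10), with $p(\infty)=0$, gives

$$\|\kappa\|_{(\beta,\infty)}^2\le p(\beta)=(1+o(1))\,\bar h^4\rho(T)/144.$$

The left tail is symmetric. Since $\rho(\pm T)\to0$ as $T\to\infty$, the error formula follows. ∎

*Proof of Theorem 3.2.* We first show that

$$\limsup_{n\to\infty}n^4E_n^2\le A^5/720.\tag{11}$$

For an integer $T\ge4$, divide $[-T,T]$ into $\lfloor(1-3/T)n\rfloor$ intervals of equal $\rho$-mass. Divide each $\pm[j,j+1]$ with $T\le j\le\log n$ into $\lceil n/j^2\rceil$ equal intervals. For large $n$, this uses at most $n$ breakpoints. The two unbounded intervals contribute $o(n^{-4})$ to (5). By (9) and linear interpolation, the left side of (11) is at most

$$\frac{A^5}{720(1-3/T)^4}+C\sum_{j\ge T}j^8e^{2\Lambda j}\gamma(j).$$

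Letting $T\to\infty$ proves (11).

Next, consider the optimal splines. Their errors tend to zero, so Lemma A.5 applies. Counting breakpoints gives $\liminf n\bar h\ge A$, and (11) gives $\limsup n\bar h\le A$. Thus the fraction of their breakpoints in $[-T,T]$ tends to $A^{-1}\int_{-T}^T\rho$, which is close to one for large $T$.

Finally, take any sequence of critical splines. Let $\beta_r^\pm$ be optimal breakpoints for the links with second derivatives $e^{\pm\Lambda t}$. Lemma A.2 gives

$$\beta_r^-\le\beta_r\le\beta_r^+.$$

By the previous paragraph, for each $\epsilon>0$ there is a $T$ such that $[-T,T]$ eventually contains at least $(1-\epsilon)n$ of the $\beta_r$. Lemma A.5 therefore applies, and its count of breakpoints gives $n\bar h\to A$. This proves both limits. They are uniform because the sequence was arbitrary. ∎

## A.4 Stable Points

From now on, $a_r=1$. The loss is $C^2$ in $(c_0,c,\mu_r,\omega_r)$, also at $\mu_r=0$, by Section B.1.

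If $u$, $c$ and all $w_r$ lie in a subspace, the loss equals that of the same problem posed on this subspace. Bounds on the gradient and lower bounds on the Hessian persist under restriction. In each argument by contradiction, we may therefore rotate and pass to a subsequence with fixed $u$ and fixed $d\le m+2$. This makes all constants independent of the dimension.

**Lemma A.6.** *At a stable point of $\ell$ with all $\mu_r>0$, we have $\nu_r=\pm u$. The network is a critical spline with exactly one neuron at each breakpoint.*

*Proof.* Let $e\perp u$. By (7) and criticality, $\partial_\eta^2U(1,0)=0$. Since the Hessian is positive semidefinite, the direction $\partial_\eta\theta$ lies in its kernel. Differentiating the gradient component of $c\cdot e$ in this direction gives

$$0=\partial_\eta\,\mathbb E[\xi\,\kappa(z,\xi+\eta)]\big|_{\eta=0}=\mathbb E[\xi\,\partial_\xi f_\theta]=\sum_r\mu_r(\nu_r\cdot e)^2\gamma(\beta_r).$$

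Hence $\nu_r=\pm u$. The first-order conditions give a critical spline as before, and (8) excludes repeated neurons. ∎

The next lemma excludes neurons of vanishing mass. As a function of the position of one neuron, the loss is, up to a constant,

$$\mu\tilde R(\omega)+\tfrac12\mu^2\|\sigma_\omega\|^2,\tag{12}$$

where $\tilde R(\omega)$ is the inner product of $\sigma_\omega$ with the residual of the remaining network.

**Lemma A.7.** *Along a sequence, let $\tilde R\to R$ in $C^2_{loc}$, where $R$ is the potential of a critical spline. Let $0<\mu\to0$ and $\omega\to\omega_*$, with $R(\omega_*)\ge0$. Then eventually $\omega$ is not stable for (12). If $\omega_*$ is not of the form $\pm(u,\beta_r)$ for a breakpoint, this remains true with $\beta$ frozen.*

*Proof.* After division by $\mu$, the function (12) converges to $R$ in $C^2_{loc}$. Lemma A.3 supplies a direction of negative curvature at $\omega_*$. ∎

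**Lemma A.8.** *At a point as in Lemma A.6, let $y$ collect the components of $c$ and of all $w_r$ orthogonal to $u$. Then $\nabla_y^2\ell$ is positive definite.*

*Proof.* Flip the neurons so that $\nu_r=u$, and order them by their breakpoints. By (15), the Hessian in $y$ consists of $d-1$ copies of the form

$$q(y_0,y_1,\dots)=\Big\|y_0+\sum_ry_r1_r\Big\|^2+\sum_r\frac{y_r^2}{\mu_r}\kappa(\beta_r)\gamma(\beta_r).$$

The same form is the Hessian in the direction $\dot c_0=y_0$, $\dot b_r=-y_r$. Thus $q\ge0$. If $q=0$, this direction lies in the kernel of the full Hessian.

In that case, $\langle\kappa,\lambda\rangle_I$ has derivative zero for every interval $I$ of the spline and every affine $\lambda$, because these integrals are linear combinations of gradient components. For the leftmost interval, this reads

$$y_0\langle1,\lambda\rangle_I-\frac{y_1}{\mu_1}(\kappa\lambda\gamma)(\beta_1)=0.$$

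The choice $\lambda=t-\beta_1$ gives $y_0=0$, and then $\lambda=1$ gives $y_1=0$. The following intervals give $y_2=y_3=\dots=0$ in turn. If there are no neurons, $q=y_0^2$. ∎

Call a network with all $\mu_r>0$ *$B$-stable* if the following three conditions hold.

- The loss is critical in $c_0$, $c$ and all $\mu_r$.
- We have $\beta_r\,\partial_{\beta_r}\ell\le0$ for all $r$.
- The loss is stable as a function of the skip connection and the neurons with $|\beta_r|<B$.

**Lemma A.9.** *There is a $B_0(g,m)$ such that, for $B\ge B_0$, every $B$-stable network with at most $m$ neurons satisfies $|\beta_r|<B$ for all $r$.*

*Proof.* Suppose there are counterexamples with $B\to\infty$. After flips and passage to a subsequence, each neuron is either *near*, with $\omega_r$ convergent, or *far*, with $\beta_r\to+\infty$. At least one is far. Let $F\ge0$ be the sum of the far neurons, and set

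$$G:=f_\theta-F,\qquad N:=\max_{r\text{ far}}\mu_r\|\sigma_r\|>0.$$

Then $N\le\|F\|\le mN$.

*Step 1: Compactness.* For a far neuron, $\|1_r\|\le C\beta_r\|\sigma_r\|$ and $\beta_r\|(1+|x|^3)1_r\|\to0$. The Cauchy-Schwarz inequality gives

$$\mathbb E\big[(F+|\nabla F|)(1+|x|^3)\big]=o(N).$$

It follows that

$$\|F-QF\|=o(N),\qquad \big(\omega\mapsto\langle F,\sigma_\omega\rangle\big)=o(N)\ \text{ in }C^2_{loc}.\tag{13}$$

For the second derivatives, we have converted the hyperplane integrals to half-space integrals by the divergence theorem.

By the first condition of $B$-stability, $f_\theta$ is an orthogonal projection of $f$. Hence $\|f_\theta\|\le\|f\|$. The identity

$$\sum_r\mu_r\gamma(\beta_r)=\langle f_\theta,|x|^2-d\rangle\tag{14}$$

bounds the near masses. Thus $QG$ is bounded, and so is $QF$. By (13), $F$ is bounded, and therefore so is the skip connection. We may assume that the parameters of $G$ converge.

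Since $\langle\kappa,F\rangle=0$, we have $\|F\|^2=\langle f-G,F\rangle$. The measure of the support of $F$ tends to zero, so $N\to0$.

*Step 2: The near neurons.* The parameters of $G$ are stable for $\frac12\|G-f\|^2+\langle F,G\rangle$. By (13), the neurons with positive limiting mass, together with the skip connection, converge to a stable point of $\ell$. By Lemma A.6, this point is a critical spline $s$.

Every near neuron satisfies $R(\omega_*)=0$ at its limiting position, by criticality in $\mu_r$. Lemma A.7 shows that no near mass tends to zero.

Let $y$ be the components of $G$ as in Lemma A.8. By reflection, $\ell(G)=\frac12\|G-f\|^2$ is even in $y$, so its $y$-gradient vanishes at $y=0$. Lemma A.8 and (13) give

$$|y|\le C|\nabla_y\ell(G)|=C|\nabla_y\langle F,G\rangle|=o(N).$$

Let $G^0$ be the network $G$ with $y$ replaced by zero, and set $\kappa^0:=Q(G^0-f)$. Since $\kappa=Q\kappa$, we obtain

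$$\kappa=\kappa^0+F+\Delta,\qquad \|\Delta\|=o(N).$$

Here $\kappa^0+g$ is a spline in $t$ whose breakpoints and coefficients converge to those of $s$. Thus Lemma B.1 applies to $\kappa^0$.

*Step 3: The largest far neuron.* Let $r$ attain the maximum $N$, and write $\zeta=\nu_r\cdot x$ and $\beta=\beta_r$. Define

$$\psi:=\sigma_r-k1_r,\qquad k:=\mathbb E\sigma_r/\mathbb E1_r,$$

so that $\mathbb E\psi=0$. The first two conditions of $B$-stability say that $\langle\kappa,\sigma_r\rangle=0$ and $\langle\kappa,1_r\rangle\ge0$. Hence $\langle\kappa,\psi\rangle\le0$. We show that this inner product is positive.

Given $\zeta>\beta$, the variable $\beta(\zeta-\beta)$ has density proportional to $e^{-v-v^2/(2\beta^2)}$ on $v>0$. Its first two moments tend to $1$ and $2$. The neuron itself therefore contributes

$$\mu_r\langle\sigma_r,\psi\rangle=\big(\tfrac12+o(1)\big)N\|\sigma_r\|.$$

Consider another far neuron $j$. If $\nu_j\cdot\nu_r\ge0$, then $\mathbb E[\sigma_j\mid\zeta]$ is non-decreasing, so $\langle\sigma_j,\psi\rangle\ge0$. Otherwise it is non-increasing, and

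$$\mu_j\langle\sigma_j,\psi\rangle\ge-\mu_jk\langle\sigma_j,1_r\rangle\ge-\mu_j\,\mathbb E\sigma_j\,\mathbb E\sigma_r=-o(N\|\sigma_r\|).$$

The term $\Delta$ contributes $o(N\|\sigma_r\|)$, because $\|\psi\|\le\|\sigma_r\|$.

It remains to treat $\kappa^0$. Let $\bar\kappa(\zeta):=\mathbb E[\kappa^0\mid\zeta]$. By Lemma B.1 and Gronwall's inequality,

$$|\bar\kappa(\zeta)-\bar\kappa(\beta)|\le|\bar\kappa(\beta)|\big(e^{C(\zeta-\beta)}-1\big)\qquad\text{for }\zeta\ge\beta.$$

With the conditional density above, this gives

$$\langle\kappa^0,\psi\rangle=o\big(|\bar\kappa(\beta)|\,\mathbb E\sigma_r\big),\qquad \langle\kappa^0,\sigma_r\rangle=(1+o(1))\,\bar\kappa(\beta)\,\mathbb E\sigma_r.$$

Moreover, $|\langle\kappa^0,\sigma_r\rangle|=|\langle F+\Delta,\sigma_r\rangle|\le(m+o(1))N\|\sigma_r\|$. Hence $\kappa^0$ also contributes $o(N\|\sigma_r\|)$.

Altogether, $\langle\kappa,\psi\rangle\ge(\frac12-o(1))N\|\sigma_r\|>0$, a contradiction. ∎

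*Proof of Theorem 3.3.* Fix $B\ge B_0$. The barrier of a neuron is $P(\varepsilon/\mu_r)+P(|\beta_r|/B)$. At a stable point of (6), we therefore have

$$|\beta_r|<2B,\qquad \beta_r\,\partial_{\beta_r}\ell\le0,\qquad \langle\kappa,\sigma_r\rangle\ge0,$$

with equality in the last condition if $\mu_r>\varepsilon$.

Suppose that, along a sequence $\varepsilon\to0$, there are stable points with some $\mu_r\le\varepsilon$. These small neurons have total norm $O(\varepsilon)$. The rest of the network is an orthogonal projection of $f$ minus their sum. By (14), all parameters are bounded, and we may assume that they converge.

In the limit, the neurons of positive mass form a $B$-stable network. By Lemmas A.9 and A.6, it is a critical spline with all breakpoints in $(-B,B)$.

A neuron of vanishing mass has a limiting position with $R(\omega_*)\ge0$. The barrier does not depend on its direction. Near a breakpoint, it does not depend on its bias $\beta$ either. Lemma A.7 thus contradicts stability.

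Hence, for small $\varepsilon$, every stable point has all $\mu_r>\varepsilon$. It is then $B$-stable, so all $|\beta_r|<B$ by Lemma A.9. The barrier vanishes nearby, and Lemma A.6 completes the proof. ∎

## A.5 Training

We use Theorem 3 of Jin et al. (2017). Let $J:\mathbb R^K\to\mathbb R$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. Let $J(\theta_0)-\inf J\le L$ and $\epsilon\le L_1^2/L_2$. With probability at least $1-\delta$, perturbed gradient descent stops after

$$O\Big(\frac{L_1L}{\epsilon^2}\log^4\frac{KL_1L}{\epsilon^2\delta}\Big)$$

steps and returns a point with $|\nabla J|\le\epsilon$ and $\nabla^2J\succeq-\sqrt{L_2\epsilon}$.

By construction of the algorithm, gradient steps do not increase $J$. Perturbations have radius at most $\epsilon/L_1$ and occur only at points with $|\nabla J|\le\epsilon$ and $J\le J(\theta_0)$. The output is one of these points.

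*Proof of Theorem 3.4.* Let $\chi$ be smooth and non-decreasing, equal to the identity on $[0,L+2]$, and constant on $[L+3,\infty]$. Set $J:=\chi\circ\ell_{B,\varepsilon}$.

In each fixed dimension, the sublevel sets of (6) are compact, by the barrier and (14). Section B.1 then shows that $J$ has a bounded and Lipschitz Hessian. Such bounds involve only two parameter vectors and one direction. The input vectors of these three, together with $u$, span at most $3m+4$ dimensions. Thus $L_1$ and $L_2$ can be chosen independently of $d$.

We claim that there is an $\epsilon>0$, independent of $d$, such that every point with

$$J\le L,\qquad |\nabla J|\le\epsilon,\qquad \nabla^2J\succeq-\sqrt{L_2\epsilon}$$

realizes a function within $\eta$ of a critical spline with $m$ breakpoints. Otherwise, take counterexamples with $\epsilon\to0$ and reduce to a fixed $d\le m+2$. A subsequence converges to a stable point of (6), contradicting Theorem 3.3.

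For small $\epsilon$, a perturbation raises $J$ by at most one. All iterates therefore stay in the region where $J=\ell_{B,\varepsilon}$. The cited theorem with $K=(m+1)(d+1)$ gives the number of steps. The error bounds follow from Theorems 3.1 and 3.2. ∎

# B Technical Supplements

## B.1 Derivatives of the Loss

Assume that all $w_r\ne0$. For a variation $\dot\theta$, set

$$\lambda_r:=\dot w_r\cdot x-\dot b_r,\qquad \dot f:=\dot c_0+\dot c\cdot x+\sum_ra_r1_r\lambda_r.$$

Then $D\ell[\dot\theta]=\langle\kappa,\dot f\rangle$. Differentiating the integrals over the moving half-spaces gives

$$D^2\ell[\dot\theta,\dot\theta]=\|\dot f\|^2+\sum_r\frac{a_r}{|w_r|}\int_{\{w_r\cdot x=b_r\}}\kappa\,\lambda_r^2\,\gamma\,dS.\tag{15}$$

Both terms are locally Lipschitz in $\theta$. For the first, moving a half-space by $\epsilon$ changes the Gaussian integral of a polynomial over any intersection with it by $O(\epsilon)$. For the second, parametrize the hyperplanes smoothly. The residual is locally Lipschitz in $(\theta,x)$, with a constant that grows at most exponentially in $x$.

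The outer weights were arbitrary, so all inner products among $\sigma_\omega$, $\sigma_{\omega'}$, $f$ and affine functions are $C^2$ in $(\omega,\omega')$. The loss is a polynomial in the $\mu_r$ with these coefficients. It is therefore $C^2$ at $\mu_r=0$ as well.

## B.2 Conditional Means in the Tail

**Lemma B.1.** *Let $\kappa_k=s_k-g$ be orthogonal to the affine functions, where the breakpoints and coefficients of the splines $s_k$ converge to those of a critical spline $s$. For $|\tau|\le1$ and a standard Gaussian $Z$, set*

$$\bar\kappa(\zeta):=\mathbb E\,\kappa_k\big(\tau\zeta+\sqrt{1-\tau^2}\,Z\big).$$

*There is a constant $C$ such that $|\bar\kappa'(\zeta)|\le-C\bar\kappa(\zeta)$ for all $k,\zeta\ge C$ and all $\tau$.*

*Proof.* The last slope of $s$ is a value of $g'$. Hence $-\kappa_k'$ has a positive lower bound for large $t$ and $k$. By (3), in this range,

$$-\kappa_k''(t)=g''(t)\le e^\Lambda\big(g'(t)-g'(t-1)\big)\le-e^\Lambda\kappa_k'(t).$$

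Integrate this inequality and argue symmetrically on the left. We obtain positive constants such that, for all large $k$,

$$\kappa_k(t)\le C_1-C_2|t|,\qquad |\kappa_k'|\le C_3-C_4\kappa_k\qquad\text{on }\mathbb R.\tag{16}$$

If $\tau=0$, then $\bar\kappa=0$ and there is nothing to prove. It therefore suffices to consider sequences with $k,\zeta\to\infty$, $\tau\neq0$ and $\tau\zeta\to v\in[-\infty,\infty]$. We show that eventually $\bar\kappa(\zeta)<0$ and that $\bar\kappa'(\zeta)/\bar\kappa(\zeta)$ stays bounded.

1. *Infinite $v$.* By (16), $\bar\kappa(\zeta)\le C_1-C_2|\tau\zeta|\to-\infty$ and $|\bar\kappa'|\le C_3-C_4\bar\kappa$.

2. *Finite $v\ne0$.* Then $\tau\to0$ and $\bar\kappa'(\zeta)=O(\tau)$. By Lemma A.1.2,
$$\bar\kappa(\zeta)\to\mathbb E\,(s-g)(v+Z)=\langle s-g,e^{vt-v^2/2}\rangle<0.$$

3. *$v=0$.* Mehler's formula gives
$$\bar\kappa(\zeta)=\sum_{j\ge2}\langle\kappa_k,H_j\rangle\,\tau^jH_j(\zeta).$$
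From $\sqrt{j!}\,H_j(\zeta)=\mathbb E(\zeta+iZ)^j$, we get $|H_j(\zeta)|\le(C\zeta)^j$ for $\zeta\ge1$. Also, $H_j'=\sqrt j\,H_{j-1}$. Therefore
$$\bar\kappa(\zeta)=\langle\kappa_k,H_2\rangle\frac{\tau^2(\zeta^2-1)}{\sqrt2}+O(|\tau\zeta|^3),\qquad \bar\kappa'(\zeta)=O(\tau^2\zeta).$$
The claim follows because $\langle\kappa_k,H_2\rangle\to\langle s-g,H_2\rangle<0$, by Lemma A.1.2. ∎

## B.3 Lower Bound for Linear Methods

*Proof of Lemma 2.2.* Let $V'$ be the projection of $V$ onto the Hermite polynomials of total degree $k$, and set $\psi_u:=H_k(u\cdot x)$. Then

$$\operatorname{dist}(g(u\cdot x),V)\ge|\langle g,H_k\rangle|\operatorname{dist}(\psi_u,V').$$

Let $u$ and $u'$ be independent and uniform on the sphere. Since $\langle\psi_u,\psi_{u'}\rangle=(u\cdot u')^k$, the operator $\mathbb E[\psi_u\otimes\psi_u]$ has squared Hilbert-Schmidt norm

$$\mathbb E(u\cdot u')^{2k}\le(2k-1)!!/d^k.$$

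The orthogonal projection $\Pi$ onto $V'$ has squared Hilbert-Schmidt norm at most $\dim V$. By the Cauchy-Schwarz inequality, $\mathbb E\|\Pi\psi_u\|^2\le\frac12$. Hence $\operatorname{dist}(\psi_u,V')^2\ge\frac12$ for some $u$. ∎
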